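\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[comma]{natbib}
\setenumerate{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rand}[1]{\mathbf{#1}}
\newcommand{\rat}{\mathrm{R}}
\newcommand{\ed}{\mathrm{ED}}
\newcommand{\m}{\mathrm{m}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Revealed Preferences without a Centering Condition:\\ When the Weak Axiom Identifies Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
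Revealed-preference tests with mismeasured data rely on outside knowledge of the error, such as its distribution or a moment that centers it. We give conditions under which the weak axiom replaces that knowledge. In a short panel with at least two goods, relative prices and bundles are reported through two unknown channels. These may be biased, nonlinear, and dependent across goods, and total expenditure is unobserved. We assume that reports are conditionally independent across periods and between prices and bundles, that the channels are stable and regular (smooth functions of the truth have smooth unbiased estimators), that prices and bundles have suitable convex supports, and that a third period or a covariate satisfies a completeness condition. Suppose that the support of the population contains every pair of choices that the weak axiom allows. Then any model in this class that fits the data and obeys the weak axiom is the true model, up to an affine relabeling of goods that preserves all revealed-preference relations. Hence no such model rationalizes an irrational population, and in a rational population the joint distribution of choices and errors is identified up to relabeling. With accurate prices, the result extends to exponential discounting. If bundles also repeat when observed circumstances repeat, completeness is unnecessary and any continuous injective channel is allowed, including normal errors.
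\end{abstract}

\section{Introduction}

When reported purchases violate the revealed-preference (RP) axioms, either the consumer or the report may be at fault. Statistical RP tests separate the two by assuming something about the error. \citet{varian1985} assumes that its distribution is known. \citet{ak2021} reduce this to a centering condition, that is, a known moment of the error that equals zero. They justify such conditions with validation studies, and they note two costs. A credible centering condition may leave the theory with little content, and the distribution of the latent variables is only set-identified.

This paper asks whether the theory can supply the missing information itself. Can one learn how a survey distorts prices and consumption from the hypothesis that consumers are rational, and still be able to reject that hypothesis? This seems unlikely at first. The RP axioms are inequalities, preferences and incomes are unobserved, and the error is described by unknown conditional distributions of one vector given another.

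We show that the answer is yes under the following conditions. Relative prices and bundles lie in convex sets, with no bundle that is always the cheapest or always the most expensive. They pass through two unknown reporting channels, which are the same in every period and act independently. The channels are regular: each smooth function of the truth has a smooth unbiased estimator, although the analyst does not know what it is. Later periods or covariates form a complete instrument for the first two periods. Finally, the true population is rich: every pair of choices permitted by the weak axiom lies in its support. Other pairs may lie there too, so rationality is not assumed.

Our main result, Theorem~\ref{thm:main}, considers any model with such supports, channels, and instruments that reproduces the data and obeys the weak axiom. It shows that this model is the true one, up to an affine change of coordinates for goods and the dual change for prices. These changes preserve every RP relation. The data therefore have a rational explanation in this class if and only if the population is rational. In that case both channels and the distribution of the true panel are identified up to finitely many constants. No price, quantity, or expenditure has to be measured accurately, even on average.

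The argument has two parts. First, completeness turns an empty region in the distribution of true choices into a conditional moment restriction on reports. Any two explanations of the data must therefore have corresponding empty regions. Second, the region that the weak axiom leaves empty is bounded by budget hyperplanes. A correspondence that respects these regions must send parallel hyperplanes to parallel hyperplanes, and this forces it to be affine. An arbitrarily small open set of prices suffices.

Theorem~\ref{thm:prices} treats accurate prices, as in the survey application of \citet{ak2021}. It covers exponential discounting as well as static utility maximization, and it leaves only the origin and a common scale of consumption undetermined. It also gives a second route to identification. If bundles repeat when observed circumstances repeat, then completeness is not needed, and the channel need only be continuous and injective.

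These assumptions do not nest those of \citet{ak2021}, who allow serially dependent errors and need no support or completeness condition. We use the panel structure in place of validation data, and in exchange we identify the joint distribution of true and reported choices up to relabeling.

\subsection*{Outline}
Section~\ref{sec:rp} recalls the RP conditions. Section~\ref{sec:model} states the main result, and Section~\ref{sec:recover} gives its consequences and the extension to exponential discounting. Section~\ref{sec:test} constructs a test. Section~\ref{sec:data} examines the assumptions, Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{sec:app}.

\section{The Revealed-Preference Conditions}\label{sec:rp}

There are $L\geq2$ goods and periods $t\in\mathcal T=\{0,\dots,T\}$, with $T\geq1$. Boldface denotes random objects. We use the inequality characterizations of \citet{afriat1967} and \citet{browning1989}, collected in Theorem~1 of \citet{ak2021}, as definitions. Fix a lower bound $\underline d\in(0,1]$ for the discount factor.

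\begin{defn}[Rationalizability]
An array $(p_t,c_t)_{t\in\mathcal T}$ of prices and bundles is \emph{$\rat$-rationalizable} if there are numbers $v_t$ and $\lambda_t>0$ such that
\begin{equation}\label{eq:afriat}
v_t-v_s\geq\lambda_t\,p_t\cdot(c_t-c_s)\qquad\text{for all }s,t\in\mathcal T.
\end{equation}
When the $p_t$ are discounted prices, the array is \emph{$\ed$-rationalizable} if \eqref{eq:afriat} holds with $\lambda_t=d^{-t}$ for some $d\in[\underline d,1]$.
\end{defn}

The first notion describes static utility maximization and is equivalent to the generalized axiom of revealed preference (GARP) of \citet{varian1982}. The second describes exponential discounting. Combining the two inequalities for periods $0$ and $1$ shows that each model excludes an open set of quadruples $(p_0,c_0,p_1,c_1)$:
\begin{align*}
V_\rat&=\{p_0\cdot(c_0-c_1)>0>p_1\cdot(c_0-c_1)\},\\
V_\ed&=\{(d\,p_0-p_1)\cdot(c_0-c_1)>0\text{ for all }d\in[\underline d,1]\}.
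\end{align*}
In $V_\rat$, each bundle is strictly revealed preferred to the other. Identification will use only these two-period restrictions.

\section{The Revealed-Preference Approach with Unknown Measurement Error}\label{sec:model}

\subsection{Reporting Channels}

A household has true prices and bundles $(\rand p^*_t,\rand c^*_t)_{t\in\mathcal T}$. The analyst observes reports $(\rand p_t,\rand c_t)_{t\in\mathcal T}$ and a vector of covariates $\rand z$, which may be absent. Reports take values in Euclidean spaces of any dimension. A \emph{model} $M$ is a joint distribution of all these variables, together with the sets and channels described below. It is $\m$-rationalizable, for $\m\in\{\rat,\ed\}$, if its true array is $\m$-rationalizable almost surely. Preferences and incomes may depend on prices and covariates in any way. Two models are \emph{observationally equivalent} if they give the same distribution to reports and covariates.

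Static rationality depends only on relative prices, so in this section true prices are normalized to sum to one.

\begin{assumption}[Supports]\label{as:support}
True bundles lie in a compact convex set $C\subset\R^L_+$ with nonempty interior. True prices lie in a compact convex set $P\subset\{p\in\R^L_{++}:\sum_lp_l=1\}$ of dimension $L-1$. The supports of $\rand c_0^*$ and $\rand p_0^*$ are $C$ and $P$. No point of $C$ maximizes $p\cdot c$ over $C$ for all $p\in P$, and no point minimizes it for all $p\in P$.
\end{assumption}

For example, $C$ may consist of all nonnegative bundles whose cost at a reference price in the relative interior of $P$ lies between two positive bounds. The analyst need not know $C$ or $P$.

\begin{assumption}[Reporting]\label{as:report}
There are Markov kernels $J$ and $K$ such that, given $\rand z$ and the whole true array, the reports $\rand p_0,\rand c_0,\dots,\rand p_T,\rand c_T$ are independent, with $\rand p_t\sim J(\cdot\mid\rand p_t^*)$ and $\rand c_t\sim K(\cdot\mid\rand c_t^*)$.
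\end{assumption}

We call $J$ and $K$ \emph{channels}. The report on one good may depend on the true quantities of all goods and on the errors made for the other goods. Write $Kh(c)=\int h(y)K(dy\mid c)$. A \emph{statistic} is a smooth function of a report that is bounded together with each of its derivatives. For a compact convex set $Q$, let $C^\infty(Q)$ be the space of restrictions of smooth functions to $Q$.

\begin{assumption}[Regularity]\label{as:regular}
The map $h\mapsto Kh$ sends the statistics onto $C^\infty(C)$, and $h\mapsto Jh$ sends the statistics onto $C^\infty(P)$.
\end{assumption}

A centering condition such as $\E[\rand c_t\mid\rand c_t^*]=\rand c_t^*$ names an unbiased estimator of the truth. Regularity says only that unbiased estimators exist. It survives any smooth invertible transformation of the true bundle, so it gives no information about units or bias.

\begin{assumption}[Completeness]\label{as:complete}
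Let $\rand F=a_0(\rand p_0^*)\,b_0(\rand c_0^*)\,a_1(\rand p_1^*)\,b_1(\rand c_1^*)$, where the four functions are smooth. If $\E[\rand F\mid\rand z,(\rand p_t^*,\rand c_t^*)_{t\geq2}]=0$ almost surely, then $\rand F=0$ almost surely.
\end{assumption}

This is the usual relevance condition for nonparametric instruments \citep{np2003}, imposed only on smooth products. A model is \emph{admissible} if it satisfies Assumptions~\ref{as:support}--\ref{as:complete}.

\subsection{Identification by the Weak Axiom}

Let $S\subset(P\times C)^2$ be the support of $(\rand p_0^*,\rand c_0^*,\rand p_1^*,\rand c_1^*)$.

\begin{defn}[Weak axiom and richness]
A model \emph{obeys the weak axiom} if $S\cap V_\rat=\emptyset$. It is \emph{$\m$-rich} if $S\supseteq(P\times C)^2\setminus V_\m$.
\end{defn}

Richness says that the heterogeneity permitted by the theory is present in the population. It puts no lower bound on the frequency of any behavior. A rich model may or may not be rationalizable.

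\begin{defn}[Relabeling]
A model $\tilde M$ \emph{equals $M$ up to relabeling} if there are an invertible matrix $A$ and a vector $b$ with the following properties. The maps
\[
\sigma(x)=Ax+b,\qquad \tau(q)=\frac{A^{-\top}q}{\sum_l(A^{-\top}q)_l}
\]
send $\tilde C$ onto $C$ and $\tilde P$ onto $P$, with a positive denominator. Moreover, applying them to the true bundles and prices of $\tilde M$, while leaving reports and covariates unchanged, gives the joint distribution of $M$.
\end{defn}

Since $\tau(q)\cdot(\sigma(x_0)-\sigma(x_1))$ is a positive multiple of $q\cdot(x_0-x_1)$, a relabeling preserves every RP relation.

\begin{thm}\label{thm:main}
Let $M$ and $\tilde M$ be admissible and observationally equivalent. If $M$ is $\rat$-rich and $\tilde M$ obeys the weak axiom, then $\tilde M$ equals $M$ up to relabeling. In particular,
\[
\tilde K(\cdot\mid x)=K(\cdot\mid\sigma(x)),\qquad \tilde J(\cdot\mid q)=J(\cdot\mid\tau(q)),
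\]
and $M$ also obeys the weak axiom.
\end{thm}

The hypotheses on the two models differ. The true model $M$ is not assumed to be rational, and the proposed explanation $\tilde M$ is not assumed to be rich. This is why one theorem gives both identification and testability.

\section{Recoverability}\label{sec:recover}

\subsection{Static Utility Maximization}

The following is immediate from Theorem~\ref{thm:main} and the invariance of RP relations.

\begin{cor}\label{cor:main}
Let the true model be admissible and $\rat$-rich.
\begin{enumerate}
\item The observed distribution is generated by some admissible $\rat$-rationalizable model if and only if the true model is $\rat$-rationalizable.
\item Suppose that the true model obeys the weak axiom. Then all admissible models that obey it and fit the data agree on the joint distribution of the reports and the true RP relations. They therefore agree on the share of households that satisfy GARP over the whole panel, and on the probability that a household does so given its reports.
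\end{enumerate}
\end{cor}

Part (ii) recovers the outcome that the deterministic RP test would have had on error-free data. When the weak axiom fails, part (i) detects the failure, but we do not claim that the share of violators is identified.

Validation data are needed only to express bundles in physical units. If mean true consumption in period $0$ is known for $L+1$ covariate groups, and these means are affinely independent, then $\sigma$ fixes all of them and is the identity.

\subsection{Accurate Prices and Exponential Discounting}

In an \emph{accurate-price model}, $\rand p_t=\rand p_t^*$ is the discounted price vector and is not normalized. In Assumption~\ref{as:support}, $P$ is then a compact convex subset of $\R^L_{++}$ with nonempty interior. For such models the next condition is an alternative to regularity and completeness.

\begin{assumption}[Repetition]\label{as:repeat}
We have $T\geq2$, and the following hold.
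\begin{enumerate}
\item The function $Kh$ is continuous for every bounded continuous $h$, and $\int K(\cdot\mid c)\,\nu(dc)\neq0$ for every nonzero finite signed measure $\nu$ on $C$.
\item There are events $E_n$ of positive probability, determined by prices and covariates, such that the law of $(\rand c_0^*,\rand c_1^*,\rand c_2^*)$ given $E_n$ converges weakly to the law of $(\rand x,\rand x,\rand x)$, where $\rand x$ has support $C$.
\end{enumerate}
\end{assumption}

Part (i) allows additive normal errors with any mean and covariance. In part (ii), one should think of events on which prices and observed income nearly repeat. The condition then excludes unobserved shocks to consumption. For exponential discounting, it suits a known common discount factor that has been absorbed into prices, so that $\underline d=1$.

\begin{thm}\label{thm:prices}
Fix $\m\in\{\rat,\ed\}$. Let $M$ and $\tilde M$ be observationally equivalent accurate-price models that satisfy Assumptions~\ref{as:support} and~\ref{as:report}. Suppose that either
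\begin{enumerate}[label=(\alph*)]
\item both satisfy Assumptions~\ref{as:regular} and~\ref{as:complete}, or
\item both satisfy Assumption~\ref{as:repeat} with the same events.
\end{enumerate}
If $M$ is $\m$-rich and $\tilde M$ gives $V_\m$ probability zero, then there are a scalar $\alpha>0$ and a vector $b$ such that applying $x\mapsto\alpha x+b$ to the true bundles of $\tilde M$ gives $M$. In particular, $\tilde M$ is $\m$-rationalizable if and only if $M$ is.
\end{thm}

The map $x\mapsto\alpha x+b$ only rescales the numbers $v_t$ in \eqref{eq:afriat}. Hence the two models also agree on the distribution of the set of discount factors that rationalize a household's true choices.

\section{Econometric Framework}\label{sec:test}

Identification gives a consistent test by minimum distance. Suppose that we observe $n$ independent households from a model $M$. Let $\pi_M$ be the distribution of their observed variables and $\hat\pi_n$ the empirical distribution. Let $\dist$ be the distance between characteristic functions in $L^2$ of the standard normal distribution, a kernel distance of the kind studied by \citet{gretton2012}.

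The analyst chooses a null family $\mathcal M$ of admissible $\rat$-rationalizable models whose joint distributions form a weakly compact set. For a level $\eta\in(0,1)$, define
\[
\mathcal M_n=\left\{\tilde M\in\mathcal M:\ \dist(\hat\pi_n,\pi_{\tilde M})\leq\frac{1+\sqrt{2\log(1/\eta)}}{\sqrt n}\right\},
\]
and reject when $\mathcal M_n$ is empty.

\begin{thm}\label{thm:test}
If $M\in\mathcal M$, then $M\in\mathcal M_n$ with probability at least $1-\eta$, for every $n$. If $M$ is admissible and $\rat$-rich, then the following hold almost surely.
\begin{enumerate}
\item Every limit point of models selected from the sets $\mathcal M_n$ equals $M$ up to relabeling.
\item If $M$ is not $\rat$-rationalizable, then $\mathcal M_n$ is empty for all large $n$.
\end{enumerate}
\end{thm}

Thus enlarging the compact null family never destroys consistency against admissible rich alternatives. The theorem gives neither a rate of convergence nor an efficient way to compute $\mathcal M_n$.

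\section{The Assumptions in Different Data Sets}\label{sec:data}

\subsection{Regular Channels}

\begin{prop}\label{prop:regular}
Let $Q\subset\R^k$ be compact and convex with nonempty interior, and let $\chi$ be a diffeomorphism from a neighborhood of $Q$ onto an open subset of $\R^k$. Each of the following reports of $x\in Q$ defines a channel that sends the statistics onto $C^\infty(Q)$.
\begin{enumerate}
\item The report is $\psi(\chi(x)+\rand e)$. Here $\psi$ is a diffeomorphism from $\R^k$ onto an open subset of $\R^k$, and $\rand e$ has density $f(\cdot,\chi(x))$ on a fixed compact box $H$, where $f$ is smooth and strictly positive on $H\times\R^k$.
\item The report is $\chi(x)+\rand e$, where the law of $\rand e$ does not depend on $x$ and its characteristic function is the reciprocal of a polynomial.
\end{enumerate}
\end{prop}

Part (i) includes correlated, heteroskedastic truncated normal errors. When quantities are positive, it also includes uniform multiplicative errors like those in the simulations of \citet{ak2021}. The maps $\chi$ and $\psi$ allow underreporting that grows with spending and the misallocation of purchases across categories. Part (ii) includes multivariate Laplace errors and exact reports. Untruncated normal errors are not regular; they are covered by Theorem~\ref{thm:prices}(b).

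Dependence across goods matters in expenditure surveys: \citet{abs2003} reject uncorrelated errors in Norwegian data. On the other hand, Assumption~\ref{as:report} excludes unobserved reporting habits that persist over time. It also excludes experimental trembles that stay on the budget line, because these depend on prices.

\subsection{Completeness and Richness}

Both conditions are compatible with rationality in a three-period panel without covariates.

\begin{prop}\label{prop:generic}
Let $T=2$, and let the sets $P$ and $C$ be as in Assumption~\ref{as:support}. For a continuous function $f$ on $(P\times C)^3$, give the true array a Lebesgue density proportional to $e^f$ on the arrays that satisfy GARP, and zero elsewhere. Every such distribution is $\rat$-rich. Assumption~\ref{as:complete} holds for all $f$ in a dense $G_\delta$ set for the uniform norm.
\end{prop}

This is genericity in a topological sense; see \citet{andrews2017} for related results. Completeness remains a maintained assumption, and it is generally not testable \citep{css2013}.

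\begin{example}[Richness cannot be dropped]
Take an admissible model in which $C$ is a ball in $\R^L_{++}$ and the bundles of periods $0$ and $1$ are always ordered componentwise. Apply a smooth, increasing, nonlinear transformation to each good, close enough to the identity in $C^2$ that the image of $C$ is convex. Adjust $K$ so that reports are unchanged. Both models are admissible and obey the weak axiom, but they are not affinely related.
\end{example}

\begin{rem}
Suppose that consumers plan rationally but make mistakes that are independent over time and act as a regular channel. No data can separate such mistakes from misreporting. If the model of planned choices is admissible and rich, Theorem~\ref{thm:main} recovers the plans and assigns the mistakes to the channel. \citet{ak2021} likewise count trembles as measurement error.
\end{rem}

\section{Relation to the Literature}\label{sec:lit}

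The closest work is \citet{ak2021}, from which we take the question and the first-order-conditions formulation. Their test applies the method of \citet{schennach2014} to a given centering condition. Demand restrictions have also been used to correct survey errors, for example by \citet{lewbel1996} and \citet{ab2015}. Those papers specify the form of Engel curves and of the errors.

Nonparametric identification under nonclassical error usually starts from several conditionally independent measurements of one latent variable. \citet{hs2008} combine this structure with a known functional that centers one measurement, and \citet{hu2025} studies weaker rank conditions in multivariate models. \citet{ez2024} use an instrument and a small-error approximation. Results without side information, such as \citet{reiersol1950}, \citet{sh2013}, and \citet{gll2022}, assume additive errors that are independent of the truth. In Theorem~\ref{thm:main}, each latent vector is measured once, the true panel need not be Markov, and the errors are neither additive nor centered. To our knowledge, RP inequalities have not previously been shown to identify unknown reporting channels.

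Several ideas in the proofs have precedents. Zero patterns are known to make nonnegative matrix factorizations unique \citep{ds2003}. Lemma~\ref{lem:geometry} is in the spirit of the theorem of Alexandrov and \citet{zeeman1964}, by which bijections that preserve the causal order of spacetime are affine. The passage from local operators to differential operators follows \citet{peetre1959}; we need only the elementary case of finite order. The first step in the proof of Theorem~\ref{thm:prices}(b) is an operator version of the joint diagonalization that \citet{bjr2016} use for finite mixtures.

\section{Conclusion}\label{sec:concl}

In a rich population with stable, regular, conditionally independent reporting and a complete instrument, the weak axiom determines the errors in both prices and consumption up to an affine relabeling, and it remains refutable. Rates of convergence, and channels that depend jointly on prices and bundles, are left open.

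\begin{thebibliography}{99}
\bibitem[Aasness et~al.(2003)]{abs2003} Aasness, J., Bi{\o}rn, E., \& Skjerpen, T. (2003). Distribution of preferences and measurement errors in a disaggregated expenditure system. \emph{Econometrics Journal}, 6, 374--400.
\bibitem[Afriat(1967)]{afriat1967} Afriat, S. N. (1967). The construction of utility functions from expenditure data. \emph{International Economic Review}, 8, 67--77.
\bibitem[Aguiar and Bils(2015)]{ab2015} Aguiar, M. \& Bils, M. (2015). Has consumption inequality mirrored income inequality? \emph{American Economic Review}, 105, 2725--2756.
\bibitem[Aguiar and Kashaev(2021)]{ak2021} Aguiar, V. H. \& Kashaev, N. (2021). Stochastic revealed preferences with measurement error. \emph{Review of Economic Studies}, 88, 2042--2093. arXiv:1810.05287.
\bibitem[Andrews(2017)]{andrews2017} Andrews, D. W. K. (2017). Examples of $L^2$-complete and boundedly-complete distributions. \emph{Journal of Econometrics}, 199, 213--220.
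\bibitem[Bonhomme et~al.(2016)]{bjr2016} Bonhomme, S., Jochmans, K., \& Robin, J.-M. (2016). Non-parametric estimation of finite mixtures from repeated measurements. \emph{Journal of the Royal Statistical Society B}, 78, 211--229.
\bibitem[Browning(1989)]{browning1989} Browning, M. (1989). A nonparametric test of the life-cycle rational expectations hypothesis. \emph{International Economic Review}, 30, 979--992.
\bibitem[Canay et~al.(2013)]{css2013} Canay, I. A., Santos, A., \& Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. \emph{Econometrica}, 81, 2535--2559.
\bibitem[Donoho and Stodden(2003)]{ds2003} Donoho, D. \& Stodden, V. (2003). When does non-negative matrix factorization give a correct decomposition into parts? \emph{Advances in Neural Information Processing Systems}, 16.
\bibitem[Evdokimov and Zeleneev(2024)]{ez2024} Evdokimov, K. S. \& Zeleneev, A. (2024). Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309.
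\bibitem[Gassiat et~al.(2022)]{gll2022} Gassiat, \'E., Le Corff, S., \& Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics}, 50, 303--323.
\bibitem[Gretton et~al.(2012)]{gretton2012} Gretton, A., Borgwardt, K. M., Rasch, M. J., Sch\"olkopf, B., \& Smola, A. (2012). A kernel two-sample test. \emph{Journal of Machine Learning Research}, 13, 723--773.
\bibitem[Hu(2025)]{hu2025} Hu, Y. (2025). Identification of multivariate measurement error models. arXiv:2512.02970.
\bibitem[Hu and Schennach(2008)]{hs2008} Hu, Y. \& Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76, 195--216.
\bibitem[Lewbel(1996)]{lewbel1996} Lewbel, A. (1996). Demand estimation with expenditure measurement errors on the left and right hand side. \emph{Review of Economics and Statistics}, 78, 718--725.
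\bibitem[Newey and Powell(2003)]{np2003} Newey, W. K. \& Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica}, 71, 1565--1578.
\bibitem[Peetre(1959)]{peetre1959} Peetre, J. (1959). Une caract\'erisation abstraite des op\'erateurs diff\'erentiels. \emph{Mathematica Scandinavica}, 7, 211--218.
\bibitem[Reiers{\o}l(1950)]{reiersol1950} Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica}, 18, 375--389.
\bibitem[Schennach(2014)]{schennach2014} Schennach, S. M. (2014). Entropic latent variable integration via simulation. \emph{Econometrica}, 82, 345--385.
\bibitem[Schennach and Hu(2013)]{sh2013} Schennach, S. M. \& Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{Journal of the American Statistical Association}, 108, 177--186.
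\bibitem[Varian(1982)]{varian1982} Varian, H. R. (1982). The nonparametric approach to demand analysis. \emph{Econometrica}, 50, 945--973.
\bibitem[Varian(1985)]{varian1985} Varian, H. R. (1985). Non-parametric analysis of optimizing behavior with measurement error. \emph{Journal of Econometrics}, 30, 445--458.
\bibitem[Zeeman(1964)]{zeeman1964} Zeeman, E. C. (1964). Causality implies the Lorentz group. \emph{Journal of Mathematical Physics}, 5, 490--493.
\end{thebibliography}

\appendix
\section{Appendix}\label{sec:app}

Objects that belong to $\tilde M$ carry a tilde. We write $(q,x)$ for true prices and bundles in $\tilde M$, and $(p,c)$ for those in $M$. Neighborhoods in price sets are relative, and $\ri$ denotes the relative interior.

\subsection{Comparing Two Explanations}

\begin{lem}\label{lem:transfer}
Let $M$ and $\tilde M$ be admissible and observationally equivalent. The rules $B(\tilde Kh)=Kh$ and $B_P(\tilde Jh)=Jh$ define linear bijections $B:C^\infty(\tilde C)\to C^\infty(C)$ and $B_P:C^\infty(\tilde P)\to C^\infty(P)$ with the following properties.
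\begin{enumerate}
\item $B1=1$, and $\sup|B\varphi|\leq\kappa\|\varphi\|_{C^N}$ for some finite $\kappa$ and $N$. The same holds for $B^{-1}$, $B_P$, and $B_P^{-1}$.
\item A smooth product $a_0\otimes b_0\otimes a_1\otimes b_1$ vanishes on $\tilde S$ if and only if $B_Pa_0\otimes Bb_0\otimes B_Pa_1\otimes Bb_1$ vanishes on $S$.
\end{enumerate}
\end{lem}

\begin{proof}
Take statistics $g_t,h_t$ and a bounded measurable function $G$. Put $\rand F=\prod_{t=0}^1Jg_t(\rand p_t^*)\,Kh_t(\rand c_t^*)$. Assumption~\ref{as:report} gives
\begin{equation}\label{eq:moments}
\E\Big[G(\rand z)\prod_{t\in\mathcal T}g_t(\rand p_t)h_t(\rand c_t)\Big]
=\E\Big[\rand F\,G(\rand z)\prod_{t\geq2}Jg_t(\rand p_t^*)\,Kh_t(\rand c_t^*)\Big].
\end{equation}
Fix the statistics for periods $0$ and $1$. By regularity, the right side vanishes for all $G$ and all remaining statistics exactly when $\E[\rand F\mid\rand z,(\rand p_t^*,\rand c_t^*)_{t\geq2}]=0$. By completeness and continuity, this happens exactly when $Jg_0\otimes Kh_0\otimes Jg_1\otimes Kh_1$ vanishes on $S$. The left side of \eqref{eq:moments} is the same in both models. Hence this product vanishes on $S$ if and only if $\tilde Jg_0\otimes\tilde Kh_0\otimes\tilde Jg_1\otimes\tilde Kh_1$ vanishes on $\tilde S$.

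Set $g_0=g_1=h_1=1$. Since the period-$0$ bundles have supports $C$ and $\tilde C$, we get $Kh=0$ if and only if $\tilde Kh=0$. By regularity, $B$ is a well-defined bijection. The same argument applies to $B_P$, and (ii) follows.

Clearly $B1=1$. The statistics and $C^\infty(\tilde C)$ are Fr\'echet spaces under the supremum norms of derivatives. The map $\tilde K$ between them has a closed graph, because it is a contraction in the supremum norm. It is therefore continuous and, being onto, open. So there are $\kappa$ and $N$ such that each $\varphi$ equals $\tilde Kh$ for some $h$ with $\sup|h|\leq\kappa\|\varphi\|_{C^N}$. As $\sup|Kh|\leq\sup|h|$, this proves (i) for $B$. The other three maps are handled in the same way.
\end{proof}

\subsection{Correspondences That Preserve Violations}

\begin{lem}\label{lem:geometry}
Let the sets $(P,C)$ and $(\tilde P,\tilde C)$ be as in Assumption~\ref{as:support}. Let $\Gamma\subset\tilde C\times C$ and $\Pi\subset\tilde P\times P$ be closed sets, each of which projects onto both of its factors. Assume the following.
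\begin{enumerate}
\item For every nonempty open $O\subset P$, infinitely many points of $\tilde P$ are related by $\Pi$ to some point of $O$.
\item Whenever $(x_0,c_0),(x_1,c_1)\in\Gamma$, $(q,p)\in\Pi$, and $\hat q\in\tilde P$,
\begin{equation}\label{eq:H}
q\cdot(x_0-x_1)>0>\hat q\cdot(x_0-x_1)\quad\Longrightarrow\quad p\cdot(c_0-c_1)\geq0.
\end{equation}
\end{enumerate}
Then $\Gamma$ is the graph of an invertible affine map $\sigma(x)=Ax+b$, and $\Pi$ is the graph of a map $\tau$ such that $\tau(q)$ is a positive multiple of $A^{-\top}q$.
\end{lem}

\begin{proof}
For $q\in\tilde P$, let $I_q$ be the open interval between the minimum and the maximum of $q\cdot x$ on $\tilde C$. For $x\in\tilde C$, let $O_x=\{q\in\ri\tilde P:q\cdot x\in I_q\}$. This set is open. It is also nonempty. Otherwise the connected set $\ri\tilde P$ would be covered by the two disjoint closed sets of prices at which $x$ is a maximizer or a minimizer. One of them would then be all of $\tilde P$, contrary to Assumption~\ref{as:support}.

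\emph{Step 1: cost rankings are preserved.} Fix $(q,p)\in\Pi$ with $q\in\ri\tilde P$. We claim that, for $(x_0,c_0),(x_1,c_1)\in\Gamma$ with $q\cdot x_0,\,q\cdot x_1\in I_q$,
\begin{equation}\label{eq:mono}
q\cdot x_0>q\cdot x_1\quad\Longrightarrow\quad p\cdot c_0\geq p\cdot c_1.
\end{equation}
The cone generated by $\tilde P$ contains a closed ball of some radius $r>0$ around $q$. If $0<q\cdot v<r\|v\|$, then normalizing $q-rv/\|v\|$ gives $\hat q\in\tilde P$ with $\hat q\cdot v<0$. So \eqref{eq:H} applies to every difference $v$ of this kind.

Fix $s\in I_q$. Since $L\geq2$, the hyperplane $\{q\cdot x=s\}$ contains three interior points of $\tilde C$ at mutual distances greater than $4\delta$, for some $\delta>0$. Suppose that $q\cdot x_0>q\cdot x_1$ and that both numbers are within $\varepsilon$ of $s$. One of the three points is farther than $2\delta$ from both $x_0$ and $x_1$. Move it parallel to $q$ to a point $\hat x$ whose cost is the average of $q\cdot x_0$ and $q\cdot x_1$. If $\varepsilon$ is small enough, uniformly in $x_0$ and $x_1$, then $\hat x\in\tilde C$ and both $v=x_0-\hat x$ and $v=\hat x-x_1$ satisfy
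\[
0<q\cdot v\leq\varepsilon<r\delta<r\|v\|.
\]
Choosing $(\hat x,\hat c)\in\Gamma$, we get $p\cdot c_0\geq p\cdot\hat c\geq p\cdot c_1$. Thus \eqref{eq:mono} holds near each cost level. The general case follows by finely subdividing the compact interval $[q\cdot x_1,q\cdot x_0]$ and choosing a point of $\Gamma$ at each intermediate level.

For $s\in I_q$, let $g_{q,p}(s)=\sup\{p\cdot c:(x,c)\in\Gamma,\ q\cdot x=s\}$. By \eqref{eq:mono}, this function is nondecreasing, and
\begin{equation}\label{eq:ridge}
p\cdot c=g_{q,p}(q\cdot x)
\end{equation}
for every $(x,c)\in\Gamma$ such that $q\cdot x\in I_q$ is a continuity point of $g_{q,p}$.

\emph{Step 2: these functions are nonconstant on an open set of prices.} Let $D$ be the set of $q\in\ri\tilde P$ such that $g_{q,p}$ is constant for some related $p$. Suppose that $D$ is dense, and take a countable dense subset of it, with one such $p$ for each element. This subset meets every $O_x$. By \eqref{eq:ridge}, the projection of $\Gamma$ on $C$ then lies in countably many hyperplanes. This is impossible, since that projection is $C$. Hence some nonempty open convex set $O\subset\ri\tilde P$ misses $D$.

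\emph{Step 3: $\Gamma$ is affine over the interior.} Choose linearly independent $q_1,\dots,q_L\in O$, and let $q_0$ be their average. Choose $(q_i,p_i)\in\Pi$, and write $g_i=g_{q_i,p_i}$. Use $s_i=q_i\cdot x$, for $i=1,\dots,L$, as coordinates on the interior of $\tilde C$. For almost every $x$, equation \eqref{eq:ridge} holds for all $i=0,\dots,L$. Derivatives below are taken in the sense of distributions.

If $\sum_{i\geq1}a_ip_i=0$, then $\sum_{i\geq1}a_ig_i(s_i)=0$ almost everywhere. Differentiating in $s_i$ gives $a_ig_i'=0$ on $I_{q_i}$, so $a_i=0$ by Step~2. Thus $p_1,\dots,p_L$ is a basis. Writing $p_0=\sum_{i\geq1}a_ip_i$, we obtain
\[
g_0\Big(\frac{s_1+\dots+s_L}{L}\Big)=\sum_{i=1}^La_ig_i(s_i)\qquad\text{almost everywhere}.
\]
The mixed derivative in $s_1$ and $s_2$ gives $g_0''=0$, so $g_0'$ is a positive constant. The derivative in $s_i$ gives $a_ig_i'=g_0'/L$. Each $g_i$, being monotone, is therefore affine with positive slope. Now \eqref{eq:ridge} holds at every interior $x$. It shows that over the interior of $\tilde C$, the set $\Gamma$ is the graph of an invertible affine map $\sigma(x)=Ax+b$.

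\emph{Step 4: prices.} Let $(q,p)\in\Pi$ and $\hat q\in\tilde P\setminus\{q\}$. Every small vector is a difference of interior points of $\tilde C$. So \eqref{eq:H} gives $(A^\top p)\cdot v\geq0$ whenever $q\cdot v>0>\hat q\cdot v$. As $q$ and $\hat q$ are linearly independent, Farkas' lemma gives
\begin{equation}\label{eq:farkas}
A^\top p=\beta q-\gamma\hat q\qquad\text{for some }\beta,\gamma\geq0.
\end{equation}
If $q\in\ri\tilde P$, comparing the two choices $\hat q=q\pm e$, for a small nonzero $e$, forces $\gamma=0$. If $L\geq3$, the same follows for any $q$ by comparing two choices of $\hat q$ that form a linearly independent triple with $q$. In these cases $p$ is the normalization $\tau(q)$ of $A^{-\top}q$, by a positive factor. Since $\Pi$ is closed and $P$ is compact, $\tau$ extends in this form to all of $\tilde P$, and $\Pi$ contains its graph.

It remains to consider $L=2$ with $q$ an endpoint of $\tilde P$. Let $\hat q$ be the other endpoint. If $\gamma>0$ in \eqref{eq:farkas}, then $p\notin\tau(\tilde P)$. The set $P\setminus\tau(\tilde P)$ is then nonempty and open, and it is related only to the two endpoints. This contradicts (i). So $\Pi$ is the graph of $\tau$.

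\emph{Step 5: boundary bundles.} For $q\in\ri\tilde P$, the number $\tau(q)\cdot\sigma(x)$ is an affine function of $q\cdot x$. By Step~3 and \eqref{eq:ridge}, this affine function is $g_{q,\tau(q)}$. Hence any $(x,c)\in\Gamma$ satisfies $\tau(q)\cdot c=\tau(q)\cdot\sigma(x)$ for all $q\in O_x$. These vectors $\tau(q)$ span $\R^L$, so $c=\sigma(x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $B$ and $B_P$ be given by Lemma~\ref{lem:transfer}.

\emph{Step 1: two correspondences.} Define $\Gamma\subset\tilde C\times C$ by declaring that $(x,c)\notin\Gamma$ when there are neighborhoods $U$ of $x$ and $W$ of $c$ such that $B\varphi=0$ on $W$ for every $\varphi$ supported in $U$. This set is closed. Write $\Gamma(c)=\{x:(x,c)\in\Gamma\}$. A finite partition of unity shows that
\begin{equation}\label{eq:local}
B\varphi(c)=0\quad\text{whenever $\varphi$ vanishes on a neighborhood of }\Gamma(c).
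\end{equation}
Thus $\varphi\mapsto B\varphi(c)$ is a distribution of order at most $N$ with support in $\Gamma(c)$. Since $B1=1$, the set $\Gamma(c)$ is nonempty. If some $x$ were related to no $c$, compactness of $C$ would give a neighborhood of $x$ such that $B$ annihilates every function supported there. This contradicts injectivity. So $\Gamma$ projects onto both factors.

Define $\Pi\subset\tilde P\times P$ from $B_P$ in the same way; it has the same properties. Suppose that a nonempty open set $O\subset P$ were related to only finitely many points. The restriction of $B_P\varphi$ to $O$ would then be determined by finitely many derivatives of $\varphi$ at those points. These restrictions would form a finite-dimensional space, contradicting surjectivity. So condition (i) of Lemma~\ref{lem:geometry} holds.

\emph{Step 2: violations correspond to violations.} Let $(x_t,c_t)\in\Gamma$ and $(q_t,p_t)\in\Pi$ for $t=0,1$, and suppose that $(q_0,x_0,q_1,x_1)\in V_\rat$. Choose neighborhoods of these four points whose product lies in $V_\rat$. By the definitions of $\Gamma$ and $\Pi$, there are functions $a_0,b_0,a_1,b_1$ supported in these neighborhoods such that
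\[
B_Pa_0\otimes Bb_0\otimes B_Pa_1\otimes Bb_1
\]
is nonzero at a point $\omega$ as close as we wish to $(p_0,c_0,p_1,c_1)$. Since $\tilde M$ obeys the weak axiom, $a_0\otimes b_0\otimes a_1\otimes b_1$ vanishes on $\tilde S$. Lemma~\ref{lem:transfer}(ii) gives $\omega\notin S$, and richness gives $\omega\in V_\rat$. Hence $(p_0,c_0,p_1,c_1)$ lies in the closure of $V_\rat$.

This proves \eqref{eq:H}. By Lemma~\ref{lem:geometry}, $\Gamma$ and $\Pi$ are the graphs of an invertible affine map $\sigma$ and its dual $\tau$.

\emph{Step 3: the supports agree.} By \eqref{eq:local}, $B\varphi$ is supported in the image under $\sigma$ of the support of $\varphi$. Also, $B\varphi(\sigma(x))=1$ if $\varphi=1$ near $x$. The same holds for $B_P$ and $\tau$. Let $\Psi=(\tau,\sigma,\tau,\sigma)$ and $\omega\in(\tilde P\times\tilde C)^2$. Consider a product of bump functions that equals one near $\omega$ and has small support.

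If $\omega\notin\tilde S$, we can make this product vanish on $\tilde S$. Its image then vanishes on $S$ and equals one at $\Psi(\omega)$, so $\Psi(\omega)\notin S$. If $\Psi(\omega)\notin S$, we can make the image vanish on $S$. The product then vanishes on $\tilde S$, so $\omega\notin\tilde S$. Therefore $S=\Psi(\tilde S)$. Since $\Psi$ preserves $V_\rat$ and its complement, $M$ obeys the weak axiom and $\tilde M$ is rich.

\emph{Step 4: $B$ is a change of variables.} By Step~3, Steps~1 and~2 also apply with the models exchanged. So $B^{-1}$ moves supports by an affine map. Applying $B^{-1}B$ to functions with small support shows that this map is $\sigma^{-1}$.

A distribution supported at one point is a combination of derivatives at that point. Hence the two mutually inverse operators
\[
D\varphi=(B\varphi)\circ\sigma,\qquad \hat D\varphi=B^{-1}(\varphi\circ\sigma^{-1})
\]
are differential operators of finite order on the interior of $\tilde C$. Applying them to monomials shows that their coefficients are smooth. Neither vanishes on an open set, because $\hat DD$ is the identity. Every ball therefore contains a smaller ball on which each has constant order and a principal symbol that is a nonzero polynomial at every point. On that ball the order of $\hat DD$ is the sum of the two orders, so both are zero. By continuity, $D$ has order zero everywhere. Since $D1=1$, it is the identity.

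Thus $Kh(\sigma(x))=\tilde Kh(x)$ for every statistic $h$, which means that $\tilde K(\cdot\mid x)=K(\cdot\mid\sigma(x))$. The same argument gives $\tilde J(\cdot\mid q)=J(\cdot\mid\tau(q))$.

\emph{Step 5: the joint distributions agree.} By \eqref{eq:moments}, regularity, and Step~4,
\[
\E\Big[G(\rand z)\prod_{t\in\mathcal T}a_t(\rand p_t^*)\,b_t(\rand c_t^*)\Big]
=\tilde\E\Big[G(\rand z)\prod_{t\in\mathcal T}a_t(\tau(\rand p_t^*))\,b_t(\sigma(\rand c_t^*))\Big]
\]
for all smooth $a_t,b_t$ and all bounded measurable $G$. So, after relabeling, the covariates and the true array have the same law in both models. The channels also agree, and Assumption~\ref{as:report} gives equality of the full joint distributions. \qed

\subsection{Proof of Theorem~\ref{thm:prices}}

We first record a consequence of Lemma~\ref{lem:geometry}. Suppose that a closed set $\Gamma\subset\tilde C\times C$ projects onto both factors and that, for all $(x_t,c_t)\in\Gamma$ and $p_0,p_1\in P$,
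\begin{equation}\label{eq:Hm}
(p_0,x_0,p_1,x_1)\in V_\m\quad\Longrightarrow\quad(p_0,c_0,p_1,c_1)\in\overline{V_\m}.
\end{equation}
We claim that $\Gamma$ is the graph of $x\mapsto\alpha x+b$ with $\alpha>0$.

Let $P_1$ be the set of prices in $P$ normalized to sum to one, and let $\Pi$ be the diagonal of $P_1\times P_1$. For $\m=\rat$, condition \eqref{eq:H} follows directly from \eqref{eq:Hm}. For $\m=\ed$, put $v=x_0-x_1$ and suppose that $q\cdot v>0>\hat q\cdot v$ with $q,\hat q\in P_1$. Choose $p_1$ in the interior of $P$ with $p_1\cdot v<0$. For every small $e$ with $e\cdot v>0$, the price $p_0=p_1+e$ satisfies
\[
(d\,p_0-p_1)\cdot v=d\,e\cdot v-(1-d)\,p_1\cdot v>0\qquad\text{for all }d\in[\underline d,1].
\]
Taking $d=1$ in the conclusion of \eqref{eq:Hm} gives $e\cdot(c_0-c_1)\geq0$ for all such $e$. So $c_0-c_1$ is a nonnegative multiple of $v$, and \eqref{eq:H} holds. In both cases Lemma~\ref{lem:geometry} shows that $\Gamma$ is affine and that every $q\in P_1$ is an eigenvector of $A^{-\top}$ with a positive eigenvalue. Since $P_1$ generates a cone with nonempty interior, $A=\alpha I$ with $\alpha>0$. This proves the claim. Such a map preserves $V_\m$, its complement, and the solvability of \eqref{eq:afriat} for given multipliers.

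\emph{Case (a).} The proof of Lemma~\ref{lem:transfer} applies, with $P=\tilde P$ and $B_P$ the identity. Steps~1 and~2 of the preceding proof, with $V_\m$ in place of $V_\rat$, give \eqref{eq:Hm}. The claim replaces the use of Lemma~\ref{lem:geometry}, and Steps~3--5 then apply with $\tau$ the identity.

\emph{Case (b).} Let $\mu$ and $\tilde\mu$ be the laws of $\rand x$ in Assumption~\ref{as:repeat}. For bounded continuous $h_0,h_1,h_2$, the expectation of $h_0(\rand c_0)h_1(\rand c_1)h_2(\rand c_2)$ given $E_n$ is the same in both models. Passing to the limit gives
\begin{equation}\label{eq:triple}
\int Kh_0\,Kh_1\,Kh_2\,d\mu=\int\tilde Kh_0\,\tilde Kh_1\,\tilde Kh_2\,d\tilde\mu.
\end{equation}
By injectivity and the Hahn--Banach theorem, the functions $Kh$ are uniformly dense in the continuous functions on $C$. The same holds for $\tilde K$. Taking $h_2=1$ shows that $Kh\mapsto\tilde Kh$ extends to a unitary map $U:L^2(\mu)\to L^2(\tilde\mu)$ with $U1=1$. Multiplication by $Kh$ or $\tilde Kh$ is bounded, so \eqref{eq:triple} and density give
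\[
U(Kh\cdot\varphi)=\tilde Kh\cdot U\varphi\qquad\text{for all }\varphi\in L^2(\mu).
\]
Iterating, $\int\prod_jKh_j\,d\mu=\int\prod_j\tilde Kh_j\,d\tilde\mu$ for every finite product.

Choose a sequence of continuous functions $h_j$, bounded by one, that determines probability measures. The map $\iota(c)=(Kh_j(c))_j$ is a continuous injection of $C$ into $[-1,1]^{\mathbb N}$, and so is the corresponding map $\tilde\iota$ on $\tilde C$. The images of $\mu$ and $\tilde\mu$ under these maps have the same moments, so they are equal. Their supports $\iota(C)$ and $\tilde\iota(\tilde C)$ therefore coincide. Hence $\sigma=\iota^{-1}\circ\tilde\iota$ is a homeomorphism of $\tilde C$ onto $C$, and $\tilde K(\cdot\mid x)=K(\cdot\mid\sigma(x))$.

Step~5 of the preceding proof, with uniform density in place of regularity, shows that $\sigma$ carries $\tilde M$ to $M$. In particular, it carries $\tilde S$ onto $S$. A point of $V_\m$ lies outside $\tilde S$, so its image lies outside $S$ and, by richness, in $V_\m$. The graph of $\sigma$ thus satisfies \eqref{eq:Hm}, and the claim completes the proof. \qed

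\subsection{Proof of Theorem~\ref{thm:test}}

The empirical characteristic function is an average of $n$ independent unit vectors in a Hilbert space. Hence $\E\dist(\hat\pi_n,\pi_M)\leq n^{-1/2}$, and changing one observation changes the distance by at most $2/n$. The bounded-differences inequality gives
\[
\Pr\big(\dist(\hat\pi_n,\pi_M)>n^{-1/2}+s\big)\leq e^{-ns^2/2}.
\]
This proves the coverage statement. By the Borel--Cantelli lemma, it also gives $\dist(\hat\pi_n,\pi_M)\to0$ almost surely. The distance is weakly continuous, so every limit point of models selected from the sets $\mathcal M_n$ belongs to $\mathcal M$ and is observationally equivalent to $M$. Theorem~\ref{thm:main} gives (i). If $\mathcal M_n$ is nonempty infinitely often, compactness provides such a limit point, and then $M$ is $\rat$-rationalizable. This gives (ii). \qed

\subsection{Proof of Proposition~\ref{prop:regular}}

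In both cases, differentiation under the integral shows that the mean of a statistic is smooth in $x$. Write the target function as $\varphi\circ\chi$, where $\varphi$ is smooth and compactly supported. In case (ii), if the characteristic function is $1/\Lambda$, the statistic $\Lambda(-i\nabla)\varphi$ has mean $\varphi(\chi(x))$ by Fourier inversion.

In case (i), after translations we may assume that $H=\prod_i[-\ell_i,0]$ and that $\chi(Q)$ and the support of $\varphi$ lie in $(0,R)^k$. It suffices to find a smooth $u$ on $(-\infty,R]^k$ with
\begin{equation}\label{eq:volterra}
\int_Hf(e,s)\,u(s+e)\,de=\varphi(s).
\end{equation}
Indeed, we can then cut $u$ off outside a neighborhood of $\chi(Q)+H$ and use the statistic $u\circ\psi^{-1}$, extended by zero.

Let $X_N$ be the space of $C^N$ functions on $(-\infty,R]^k$ that vanish whenever some coordinate is nonpositive. Apply $\partial_1\cdots\partial_k$ to \eqref{eq:volterra}, integrate by parts once in each $e_i$, and divide by $f(0,s)$. The result is
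\[
u+\mathcal Lu=\frac{\partial_1\cdots\partial_k\varphi}{f(0,\cdot)}.
\]
Here $\mathcal Lu(s)$ is a finite sum of integrals of $u(s+e)$ against smooth functions of $(e,s)$. Each integral is over a face of $H$, of any dimension, other than the vertex $0$. Give $X_N$ the norm
\[
\max_{|j|\leq N}\ \sup_s\ \exp\Big(-\theta\sum_is_i\Big)\,|\partial^ju(s)|.
\]
The integral of $\exp(\theta\sum_ie_i)$ over each of these faces tends to zero as $\theta\to\infty$. So $\mathcal L$ is a contraction of $X_N$ for large $\theta$. The Neumann series therefore converges in every $X_N$ and gives a smooth solution $u$. The difference of the two sides of \eqref{eq:volterra} has zero mixed derivative and vanishes whenever a coordinate is nonpositive. It is therefore zero. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}

Let $Z=P\times C$. Let $\mathcal G$ be the set of interior points of $Z^3$ that satisfy GARP and at which the six numbers $p_t\cdot(c_t-c_s)$, $s\neq t$, are nonzero. It is open and differs from the set of GARP arrays by a null set. Let $\Omega$ be the set of interior points of $Z^2$ that lie outside $V_\rat$ and at which the two corresponding numbers are nonzero.

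The projection of $\mathcal G$ on the first two periods is $\Omega$. To extend a point of $\Omega$, take $p_2=p_0$ and take $c_2$ slightly larger than $c_0$ in every good. Period $2$ is then related to period $1$ as period $0$ is, and $c_2$ is unaffordable in period $0$, so no cycle arises. Moreover, $\Omega$ is dense in $Z^2\setminus V_\rat$. Indeed, each function $p\cdot(c_0-c_1)$ takes both signs on the convex set $C^2$, so a weak inequality can be made strict by a small perturbation. This proves richness.

For $y$ in the interior of $Z$, let $k_f(y)=e^{f(\cdot,y)}1_{\mathcal G}(\cdot,y)\in L^1(\Omega)$. By dominated convergence, $k_f$ is continuous in $y$. If a bounded function $F$ of the first two periods has conditional mean zero given the third, then $\int F\,k_f(y)=0$ for almost every interior $y$, and hence for every interior $y$. Completeness therefore holds whenever the functions $k_f(y)$ span a dense subspace of $L^1(\Omega)$.

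Choose continuous functions $u_j$ that span a dense subspace of $L^1(\Omega)$, each with compact support in an open set $U_j$ such that $U_j\times O_j\subset\mathcal G$ for some nonempty open $O_j$. The set of $f$ for which $u_j$ is at distance less than $1/n$ from the span of the $k_f(y)$ is open. To see that it is dense, fix $f$ and a small $\varepsilon>0$. Take distinct points $y,y_0\in O_j$ with $\|k_f(y)-k_f(y_0)\|_1<\varepsilon/n$. Take a continuous $\zeta:Z\to[0,1]$ with $\zeta(y)=1$ and $\zeta(y_0)=0$, and define $\hat f$ by $e^{\hat f}=e^f+\varepsilon\,u_j\otimes\zeta$. Then $\sup|\hat f-f|=O(\varepsilon)$, and
\[
\Big\|\frac{k_{\hat f}(y)-k_{\hat f}(y_0)}{\varepsilon}-u_j\Big\|_1<\frac1n.
\]
Intersecting these open dense sets over $j$ and $n$ and applying Baire's theorem completes the proof. \qed

\end{document}
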